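\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\ext}{ext}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\newcommand{\heading}[1]{\medskip\noindent{\bf #1}\par\nopagebreak\smallskip}
\newcommand{\step}[1]{\heading{$\bullet$ #1}}

\title{Line segments on the boundary\\ of local minimizers of the Mahler volume}
\author{Claude}
\date{Autonomous unpublished manuscript}

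\begin{document}
\maketitle

\begin{abstract}
A local minimizer of the Mahler volume $M(K)=|K||K^\circ|$ is known to have zero Gauss curvature wherever this curvature exists. We prove, in every dimension $d\ge2$ and with or without central symmetry, that its boundary is actually ruled: the extreme points have zero surface measure, and almost every boundary point is a convex combination of singular exposed points. In particular, no open part of the boundary is strictly convex, and no open part of class $\C^1$ contains an extreme point.

We then show that the number of flat directions need not grow with the dimension. For every $n\ge9$, the unit ball of the trace norm on $n\times3$ matrices is a strict local minimizer among symmetric bodies, up to linear maps. Its proper faces have dimension at most five, exactly five of its principal curvatures vanish almost everywhere, and its Mahler volume is within a polynomial factor of the maximal one.

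\medskip
{\it Keywords:} Mahler volume, convexity constraint, extreme points, convex order, Radon transform.
\end{abstract}

\section{Introduction and results}

The subject of this paper is the amount of flatness that local minimality of the Mahler volume imposes on the boundary of a convex body. Harrell, Henrot and Lamboley \cite[Theorem 1.1]{HHL} proved that the Gauss curvature vanishes on each open part of class $\C^2$. Theorem \ref{th:ruled} below replaces this infinitesimal information by the existence of line segments, with no regularity assumption. Theorem \ref{th:five} shows that the dimension of the flat pieces so obtained is optimal up to an absolute constant.

\heading{Notation:}
A convex body $K\subset\R^d$, $d\ge2$, is a compact convex set with $0$ in its interior. Its support function is $h_K(w)=\max_{x\in K}x\cdot w$, its polar body is $K^\circ=\{h_K\le1\}$, and its {\it Mahler volume} is
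$$M(K):=|K||K^\circ|.$$
We write $\ext K$ for the set of extreme points, $B^d$ for the Euclidean unit ball and $\HH^k$ for Hausdorff measure. A point of $\partial K$ is {\it exposed} if some supporting hyperplane meets $K$ only at that point, and {\it singular} if it lies in two distinct supporting hyperplanes. We set
$$\Sigma(K):=\{x\in\partial K:\ x\text{ is exposed and singular}\}.$$
By a {\it local minimizer} we mean a body that locally minimizes $M$ for the Hausdorff distance, either among all convex bodies or among the symmetric ones ($K=-K$). Polarity is a homeomorphism preserving $M$, so the polar of a local minimizer is a local minimizer.

\heading{Global minimizers:}
Mahler's conjectures state that $M$ is minimal at the centered simplex and, in the symmetric class, at the cube. The planar case is due to Mahler. Dimension three was settled in \cite{IS} for symmetric bodies and in \cite{CLXX} for general ones. Proofs in all dimensions have recently been announced \cite{O1,O2}, the equality cases being the simplices and the linear images of Hanner polytopes. These results do not describe the other local minimizers, and we do not use them.

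\heading{Local minimizers:}
The cube, the simplex and the Hanner polytopes are strict local minimizers \cite{NPRZ,KR,Kim}, and the symmetric local minimizers in the plane are the parallelograms \cite{BMMR,HHL}. Necessary conditions of other kinds are Klartag's covariance inequality \cite{Kl} and, for polytopes, the combinatorial restrictions of \cite{Gu}. Concerning curvature, Stancu \cite{St} excluded the bodies of class $\C^2_+$. The strongest statement we know of is the following one, which contains \cite[Theorem 1.1]{HHL}; see also \cite{GM}.

\medskip
\noindent{\bf Theorem A} (Reisner, Sch\"utt and Werner \cite[Theorem 1]{RSW}). {\it The generalized (Alexandrov) Gauss curvature of a local minimizer is zero at every boundary point where it exists.}
\medskip

The conclusion of Theorem A does not produce a single segment or singular point. Indeed it is satisfied by the typical convex body in the sense of Baire, which is strictly convex and of class $\C^1$ \cite{Za,Sc}. Our two results are the following.

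\begin{theorem}\label{th:ruled}
Let $K^*\subset\R^d$ be a local minimizer of the Mahler volume, in the symmetric or in the general class. Then
$$\HH^{d-1}(\ext K^*)=0 .$$
Moreover, $\HH^{d-1}$-almost every point of $\partial K^*$ is a convex combination of points of $\Sigma(K^*)$.
\end{theorem}

\begin{theorem}\label{th:five}
Let $n\ge9$ and $d=3n$. Identify $\R^d$ with the space of real $n\times3$ matrices, with singular values $s_1\ge s_2\ge s_3$, and let
$$K^*=\{s_1+s_2+s_3\le1\}.$$
Then $M(L)>M(K^*)$ for every symmetric convex body $L$ which is sufficiently close to $K^*$ and is not a linear image of $K^*$. Moreover:
\begin{enumerate}
\item[(i)] every proper face of $K^*$ has dimension at most $5$;
\item[(ii)] on an open subset of full measure, $\partial K^*$ is analytic and has exactly $d-6$ positive principal curvatures;
\item[(iii)] $M(K^*)\ge c\,d^{-5/2}M(B^d)$, where $c>0$ is an absolute constant.
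\end{enumerate}
\end{theorem}

\begin{remark}
The nonsymmetric problem is usually posed for $\mathcal P(K)=\min_zM(K-z)$. Let $K^*$ be a local minimizer of $\mathcal P$, translated so that this minimum is attained at $z=0$. Then $M(L)\ge\mathcal P(L)\ge M(K^*)$ for $L$ near $K^*$, so Theorem \ref{th:ruled} applies. Conversely, a local minimizer of $M$ among all bodies locally minimizes $\mathcal P$, because $M(K-z)$ is strictly convex in $z$ and the optimal $z$ depends continuously on $K$.
\end{remark}

Theorem \ref{th:ruled} has the following consequences. The first one weakens the hypothesis of \cite[Theorem 1.1]{HHL} from $\C^2$ to $\C^1$ and strengthens its conclusion.

\begin{corollary}\label{cor:C1}
Let $K^*$ be a local minimizer and let $\omega\subset\partial K^*$ be nonempty and relatively open.
\begin{enumerate}
\item[(i)] If $\omega$ is of class $\C^1$, then $K^*=\conv(\partial K^*\setminus\omega)$, so every point of $\omega$ is interior to a segment of $\partial K^*$. In particular $K^*$ is not globally $\C^1$.
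\item[(ii)] Whatever its regularity, $\omega$ contains a segment.
\item[(iii)] The surface area measure of $K^*$ is carried by a set of $\sigma$-finite $\HH^{d-2}$-measure.
\end{enumerate}
\end{corollary}

Thus the largest $k$ such that, for all local minimizers in all sufficiently high dimensions, almost every boundary point lies in a proper face of dimension at least $k$, satisfies $1\le k\le5$. We do not determine its exact value, and Theorem \ref{th:five} concerns the symmetric class only. Note that $M(B^d)$ is the maximum of $M$ in that class, and that it exceeds the value at the cube by an exponential factor. By (iii), local minimality is compatible with being much closer to the maximum than to the minimum.

Where \cite{HHL} uses the second derivative of $M$, we obtain Theorem \ref{th:ruled} by combining Theorem A with a one-sided first-order condition, valid at any convex body. It compares two measures in the convex order. Conditions of this type are known for other problems with a convexity constraint, notably the sweeping conditions of Rochet and Chon\'e \cite{RC}. For Theorem \ref{th:five} we average the inequality $p\cdot q\le1$ over suitable $p\in L$ and $q\in L^\circ$. This device is familiar from Meyer's proof for unconditional bodies \cite{Me}, and pairs of such points are also central in \cite{NPRZ,KR,Kim}. Here the faces form continuous families, and the main difficulty is a quadratic error which is a priori as large as the linear term. We remove it by the compactness of a Radon transform.

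Section \ref{sect:general} contains the proofs of Theorem \ref{th:ruled} and Corollary \ref{cor:C1}. Section \ref{sect:matrix} is devoted to Theorem \ref{th:five}.

\section{The general case}\label{sect:general}

\subsection{The Mahler volume in terms of cone measures}

The cone measure of $K$ is the probability measure on $\partial K$ given by $\mu_K(A)=|[0,1]A|/|K|$. It has the same null sets as $\HH^{d-1}$. For any other convex body $L$, polar coordinates give
\begin{equation}\label{eq:vol}
\frac{|L|}{|K|}=\int h_{L^\circ}^{-d}\,d\mu_K,\qquad \frac{|L^\circ|}{|K^\circ|}=\int h_L^{-d}\,d\mu_{K^\circ}.
\end{equation}
The function $h_K$ is differentiable at $\mu_{K^\circ}$-almost every $w$, and then $\nabla h_K(w)$ is the only $x\in K$ with $x\cdot w=1$. We denote by $\hat\mu_K$ the image of $\mu_{K^\circ}$ under $\nabla h_K$. This is a second probability measure on $\partial K$.

\begin{lemma}\label{lem:sing}
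If the generalized Gauss curvature of $K$ vanishes almost everywhere, then $\mu_K$ and $\hat\mu_K$ are mutually singular.
\end{lemma}

\begin{proof}
Let $N\subset\partial K$ be a Borel set of full $\mu_K$-measure on which the curvature exists and vanishes. Write $\partial K$ locally as the graph of a convex function $f$ on a ball of $\R^{d-1}$. At a point $a$ corresponding to a point of $N$, the subdifferential $\partial f$ is differentiable with a singular differential, so $|\partial f(B(a,r))|=o(r^{d-1})$. By Vitali's covering lemma, the image under $\partial f$ of the set of these points is Lebesgue null. Hence the normals at points of $N$ form a null set of directions, and $\hat\mu_K(N)=0$.
\end{proof}

\subsection{The first-order condition}

\begin{proposition}\label{prop:order}
If $K$ is a local minimizer, then
\begin{equation}\label{eq:order}
\int f\,d\mu_K\le\int f\,d\hat\mu_K\qquad\text{for every convex }f:\R^d\to\R .
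\end{equation}
\end{proposition}

Strassen's theorem \cite{Str} states that, for two compactly supported probability measures, \eqref{eq:order} is equivalent to the existence of a kernel as in the next statement.

\begin{corollary}\label{cor:kernel}
If $K$ is a local minimizer, there is a measurable family $(m_z)$ of probability measures on $K$ such that $\hat\mu_K=\int m_z\,d\mu_K(z)$ and $m_z$ has barycenter $z$ for $\mu_K$-almost every $z$.
\end{corollary}

\begin{proof}[Proof of Proposition \ref{prop:order}]
After adding a constant, $f\ge0$ on $K$. In the symmetric case both measures are even, so we may replace $f$ by its even part. For small $\lambda>0$ the set
$$K_\lambda=\{x\in K:\ h_{K^\circ}(x)+\lambda f(x)\le1\}$$
is a convex body of the class under consideration. For $z\in\partial K$, let $r(z)z$ be the point of $\partial K_\lambda$ on the ray through $z$. Then $r(z)+\lambda f(r(z)z)=1$. As $f$ is Lipschitz on $K$, we get $r(z)=1-\lambda f(z)+O(\lambda^2)$ uniformly in $z$. If $w\in\partial K^\circ$ and $x=\nabla h_K(w)$, then $h_{K_\lambda}(w)\ge r(x)\,x\cdot w=r(x)$. By \eqref{eq:vol},
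$$\frac{M(K_\lambda)}{M(K)}\le\int r^d\,d\mu_K\int r^{-d}\,d\hat\mu_K
=1+\lambda d\left(\int f\,d\hat\mu_K-\int f\,d\mu_K\right)+O(\lambda^2).$$
The left-hand side is at least $1$ for small $\lambda$, which gives \eqref{eq:order}.
\end{proof}

\subsection{Proof of Theorem \ref{th:ruled} and Corollary \ref{cor:C1}}

We write $K=K^*$.

\step{Step 1: The extreme points are negligible}
By Alexandrov's theorem, Theorem A and Lemma \ref{lem:sing}, there is a Borel set $N$ with $\mu_K(N)=1$ and $\hat\mu_K(N)=0$. The only probability measure on $K$ whose barycenter is a given extreme point is the Dirac mass at that point. Corollary \ref{cor:kernel} therefore yields
$$0=\hat\mu_K(N)\ge\int_{\ext K}m_z(N)\,d\mu_K(z)=\mu_K(N\cap\ext K)=\mu_K(\ext K).$$
Since $K^\circ$ is a local minimizer, we also have $\mu_{K^\circ}(\ext K^\circ)=0$.

\step{Step 2: The faces are spanned by singular points}
By Step 1, almost every $w\in\partial K^\circ$ is a point of differentiability of $h_K$ and the midpoint of two distinct points $w_1,w_2\in K^\circ$. The exposed point $x=\nabla h_K(w)$ then satisfies $x\cdot w_1=x\cdot w_2=1$, so it is singular. Thus $\hat\mu_K$ is carried by a $\sigma$-compact set $F\subset\Sigma(K)$, and so is $m_z$ for almost every $z$. In finite dimension, the barycenter of a probability measure carried by a bounded set $F$ belongs to $\conv F$, as one sees by separation and induction on the dimension. Hence almost every $z\in\partial K$ lies in $\conv\Sigma(K)$, and Theorem \ref{th:ruled} is proved.

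\step{Step 3: The corollary}
If $\omega$ is $\C^1$, it does not meet $\Sigma(K)$. The compact set $\conv(\partial K\setminus\omega)$ then contains a dense subset of $\partial K$, so it equals $K$. This is (i). Item (ii) follows from Step 1. Finally, the surface area measure of $K$ has the same null sets as the radial projection of $\hat\mu_{K^\circ}$ to the sphere. By Step 2 applied to $K^\circ$, the measure $\hat\mu_{K^\circ}$ is carried by the singular points of $K^\circ$. These form a set of $\sigma$-finite $\HH^{d-2}$-measure \cite[Section 2.2]{Sc}, whence (iii).\qed

\section{The case of $n\times3$ matrices}\label{sect:matrix}

From now on $n\ge9$, and $\R^d=\R^{n\times3}$ carries the scalar product $a\cdot b=\tr(a^Tb)$. We put
$$K=\{s_1\le1\},\qquad K^\circ=K^*=\{s_1+s_2+s_3\le1\},\qquad \mu=\mu_K,\qquad\nu=\mu_{K^\circ}.$$
By polarity it suffices to prove the strict local minimality of $K$. Until the last step of Section \ref{ssect:proof}, constants may depend on $n$.

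\subsection{A coupling of the two boundaries}\label{ssect:coupling}

The sets of extreme points of $K$ and $K^\circ$ are the compact manifolds
$$X=\{U:\ U^TU=I_3\},\qquad Y=\{vu^T:\ v\in\mathbb S^{n-1},\ u\in\mathbb S^2\}.$$
Let
$$Z=\{(x,y)\in X\times Y:\ x\cdot y=1\}=\{(U,Uuu^T):\ U\in X,\ u\in\mathbb S^2\},$$
with fibers $Y_x\subset Y$ and $X_y\subset X$. For $y=vu^T$ we have $X_y=\{U\in X:Uu=v\}$. The group $G=SO(n)\times SO(3)$ acts by $a\mapsto gah^T$, transitively on $X$, $Y$ and $Z$. We denote by $\sigma$ the invariant probability measure on $X$ or on $Y$, by $\pi$ the one on $Z$, and by $\sigma_x$, $\sigma_y$ the conditional measures of $\pi$ on $Y_x$, $X_y$.

The normal space of $X$ at $x=U$ is $\{US:S=S^T\}$, which is the span of $Y_x$. The normal space of $Y$ at $y=vu^T$ is $\R y\oplus(v^\perp\otimes u^\perp)$, which is the span of $X_y$. Let $\Pi_x$ and $\Pi_y$ be the orthogonal projections onto these spaces. The map $\Gamma_x=\int y\otimes y\,d\sigma_x(y)$ is invertible on the range of $\Pi_x$, and
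\begin{equation}\label{eq:repro}
\Pi_xa=\int(a\cdot y)\,\Gamma_x^{-1}y\,d\sigma_x(y)\qquad(a\in\R^d).
\end{equation}

The letter $w$ denotes a point of $\partial K^\circ$, and $z$ a point of $\partial K$. We put $t(w)=s_3(w)$ and $t(z)=s_1(z)-s_2(z)$, and we recall some consequences of the singular value decomposition.
\begin{itemize}
\item If $t(w)>0$, then $w=US$ with $S$ positive definite of trace one. The function $h_K$ is analytic near $w$, with gradient $x(w):=U$, and $w$ is in the relative interior of $\conv Y_{x(w)}$.
\item If $t(z)>0$, then $z=vu^T+z'$ with $z'\in v^\perp\otimes u^\perp$ and $s_1(z')<1$. The function $h_{K^\circ}$ is analytic near $z$, with gradient $y(z):=vu^T$, and $z$ is in the relative interior of $\conv X_{y(z)}$.
\item In both cases the Hessian is bounded by $C/t$. These are the usual perturbation bounds for the polar factor and for a simple eigenvalue.
\item Under Lebesgue measure the singular values have density proportional to $\prod_{i<j}(s_i^2-s_j^2)\prod_is_i^{n-3}$. Hence $t^{-3/2}$ is integrable for $\nu$ and for $\mu$.
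\end{itemize}
These properties are unchanged when $(K,X,\nu,w)$ and $(K^\circ,Y,\mu,z)$ are exchanged. We call the result of this exchange the {\it dual} of a statement.

Let $\nu_x$ be the conditional measure of $\nu$ given $x(w)=x$, and $\mu_y$ that of $\mu$ given $y(z)=y$, both chosen equivariantly. If $t(w)>0$, there is a unique probability density $\rho(w,\cdot)$ with respect to $\sigma_{x(w)}$ which is the exponential of an affine function and satisfies
\begin{equation}\label{eq:bary}
\int y\,\rho(w,y)\,d\sigma_{x(w)}(y)=w .
\end{equation}
Indeed, the gradient of the logarithmic Laplace transform of a compactly supported measure, taken in the affine hull of the support, is a diffeomorphism onto the relative interior of the convex hull of the support \cite[Chapter 9]{BN}. The function $\rho$ is positive, continuous and $G$-invariant. By invariance $\int\rho(w,y)\,d\nu_x(w)$ is constant on $Z$, hence equal to $1$. Let $\rho'(z,x)$ be the dual density. Then
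$$dP=\rho(w,y)\,\rho'(z,x)\,d\nu_x(w)\,d\mu_y(z)\,d\pi(x,y)$$
is a probability measure. Under $P$, the point $w$ has law $\nu$ and the conditional mean of $y$ given $w$ is $w$. Dually, $z$ has law $\mu$ and the conditional mean of $x$ given $z$ is $z$.

To a convex body $L$ we associate
$$\varphi=h_L-h_K,\qquad\psi=h_{L^\circ}-h_{K^\circ},\qquad\xi=\nabla\varphi,\qquad\eta=\nabla\psi .$$
Almost everywhere, $x(w)+\xi(w)\in L$ and $y(z)+\eta(z)\in L^\circ$. So the integrand of
$$D(L):=\int\big[1-(x+\xi(w))\cdot(y+\eta(z))\big]\,dP$$
is nonnegative.

\begin{lemma}\label{lem:basic}
For every convex body $L$,
$$\frac1d\log\frac{M(L)}{M(K)}\ \ge\ D(L)+\int\xi(w)\cdot\eta(z)\,dP .$$
\end{lemma}

\begin{proof}
By \eqref{eq:vol}, Jensen's inequality and $\log(1+s)\le s$, the left-hand side is at least $-\int\varphi\,d\nu-\int\psi\,d\mu$. By \eqref{eq:bary} and Euler's relation, $\int\xi(w)\cdot y\,dP=\int\xi(w)\cdot w\,d\nu=\int\varphi\,d\nu$. Dually $\int x\cdot\eta(z)\,dP=\int\psi\,d\mu$. It remains to expand $D(L)$, using $x\cdot y=1$.
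\end{proof}

\subsection{Estimates, compactness and rigidity}

We measure the size of a perturbation by
$$\eps=\eps(L):=\int_X\dist(x,L)\,d\sigma+\int_Y\dist(y,L^\circ)\,d\sigma .$$
This vanishes only if $K\subset L$ and $K^\circ\subset L^\circ$, that is, only if $L=K$. Let $\bar\xi(x)$ be the $\nu_x$-average of $\xi$ over $\{t\ge1/4\}$, a set whose measure is positive and independent of $x$. Define $\bar\eta(y)$ dually. By convexity, $x+\bar\xi(x)\in L$ and $y+\bar\eta(y)\in L^\circ$.

\begin{proposition}\label{prop:est}
For $L$ close enough to $K$, for $\tau>0$ and $\gamma\in\{0,\frac12\}$, the following estimates and their duals hold:
\begin{gather}
\int|\varphi|\,t^{-3/2}\,d\nu\le C\eps,\qquad\int_{\{t\ge\tau\}}|\Pi_{x(w)}\xi(w)|\,d\nu\le C_\tau\eps,\label{eq:e1}\\
\int|\xi|^2\,t^{-\gamma}\,d\nu\le C\int|\varphi|\,t^{-1-\gamma}\,d\nu,\label{eq:e2}\\
\int_X\dist(x,L)\,d\sigma\le C\int_X\big(|\Pi_x\bar\xi(x)|+|\bar\xi(x)|^2\big)\,d\sigma.\label{eq:e3}
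\end{gather}
\end{proposition}

\begin{proof}
{\it Proof of \eqref{eq:e1}.} Let $x=x(w)$ and $y\in Y_x$. As $x+\xi(w)\in L$ and $x\cdot y=1$, we have $\xi(w)\cdot y\le C\dist(y,L^\circ)$. The mean of $\xi(w)\cdot y$ for $\rho(w,y)\,d\sigma_x(y)$ is $\varphi(w)\ge-C\dist(x,L)$. Writing $|s|=2s_+-s$, we get
$$|\varphi(w)|\le\int|\xi(w)\cdot y|\,\rho\,d\sigma_x\le C\int\big(\dist(y,L^\circ)+\dist(x,L)\big)\rho\,d\sigma_x .$$
The measure $t(w)^{-3/2}\rho(w,y)\,d\sigma_{x(w)}(y)\,d\nu(w)$ is finite and $G$-invariant, so its images on $X$ and $Y$ are multiples of $\sigma$. This gives the first bound. The second follows in the same way from \eqref{eq:repro}, since $\rho$ is bounded below on $\{t\ge\tau\}$.

For the two other estimates we use the following consequence of Fubini's theorem, valid in $\R^d$ and in $X$. If a set $F'$ fills a proportion at least $c$ of $B(a,r)$ for every $a\in F$, with the same $r$, then the measure of $F$ is at most $1/c$ times that of $F'$.

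\smallskip
{\it Proof of \eqref{eq:e2}.} First let $f$ be a function on $2B^d$ such that $f+\frac12|\cdot|^2$ is convex and $|\nabla f|\le1$. Suppose that $a\in B^d$ and $|\nabla f(a)|>\lambda$, and let $\theta=\nabla f(a)/|\nabla f(a)|$. For $e\in B(\lambda\theta/2,\lambda/8)$,
$$f(a+e)-f(a)\ge\nabla f(a)\cdot e-\tfrac12|e|^2\ge\tfrac38\lambda^2-\tfrac{25}{128}\lambda^2\ge\tfrac18\lambda^2 .$$
So $|f|\ge\lambda^2/16$ either at $a$, or on a ball of radius $\lambda/8$ inside $B(a,\lambda)$. Therefore
$$\big|B^d\cap\{|\nabla f|>\lambda\}\big|\le(1+8^d)\,\big|2B^d\cap\{|f|\ge\lambda^2/16\}\big| ,$$
and integration against $\lambda\,d\lambda$ gives $\int_{B^d}|\nabla f|^2\le C\int_{2B^d}|f|$.

The function $t=s_3$ is Lipschitz and $1$-homogeneous on $\R^d$. Take a Whitney covering of $\{1\le h_K\le2,\ t>0\}$ by balls $B_i=B(w_i,r_i)$, with $r_i=c\,t(w_i)$ and $c$ small. The doubled balls have bounded overlap, they lie in $\{\frac12\le h_K\le3\}$, and on the $i$-th of them $t$ is comparable to $r_i$. There $h_L$ is convex and $\nabla^2h_K\le C/r_i$. The previous inequality thus applies to $f=\varphi(w_i+r_i\,\cdot)/(Cr_i)$, and gives
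$$\int_{B_i}|\nabla\varphi|^2\le\frac C{r_i}\int_{B(w_i,2r_i)}|\varphi| .$$
We multiply by $r_i^{-\gamma}$, sum over $i$, and return to $\nu$ by homogeneity.

\smallskip
{\it Proof of \eqref{eq:e3}.} Let $m(x)$ be the integrand on the right, set equal to $+\infty$ where $\bar\xi$ is not defined. Fix $x\in X$ and $r\le r_0$, where $r_0$ is small and depends only on $X$. Suppose that every ball of radius $r/4$ centered in $X\cap B(x,2r)$ contains a point of $X$ where $m<r^2/16$.

Given a unit vector $e\in\R^d$, write $e=\Pi_xe+\lambda\theta$, with $\lambda\ge0$ and $\theta$ a unit tangent vector at $x$. Choose $x'$ within distance $r/4$ of $\exp_x(r\theta)$ with $m(x')<r^2/16$, and let $p=x'+\bar\xi(x')\in L$. Then $|p-x-r\theta|\le r/2+Cr^2\le r$, so $(p-x)\cdot\theta\ge0$. Also
$$|\Pi_x(p-x)|\le|\Pi_x(x'-x)|+|\Pi_{x'}\bar\xi(x')|+\|\Pi_x-\Pi_{x'}\|\,|\bar\xi(x')|\le C_1r^2 .$$
Hence $h_L(e)\ge x\cdot e-C_1r^2$ for all unit $e$, that is, $\dist(x,L)\le C_1r^2$.

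Consequently, if $\dist(x,L)>C_1r^2$, then $\{m\ge r^2/16\}$ fills a fixed proportion of $X\cap B(x,3r)$. It follows that
$$\sigma\{\dist(\cdot,L)>C_1r^2\}\le C\,\sigma\{m\ge r^2/16\}\qquad(r\le r_0).$$
For $r>r_0$ the left-hand side is zero when $L$ is close to $K$. We conclude by integrating against $r\,dr$.
\end{proof}

By \eqref{eq:e1} and \eqref{eq:e2}, the quadratic term of Lemma \ref{lem:basic} is $O(\eps)$. The next statement will improve this to $o(\eps)$. We call {\it Radon operator} an operator $Tf(x)=\int k(x,y)f(y)\,d\sigma_x(y)$, where $k$ is a continuous matrix-valued function on $Z$, or an operator of the dual form. Its norm on $L^1$ and on $L^2$ is at most $\sup\|k\|$. We write $R$ and $R'$ for the two mutually adjoint Radon operators with $k=1$.

\begin{proposition}\label{prop:compact}
Radon operators are compact on $L^2$. Moreover there is an integer $N$ such that $(TT')^N$ is compact on $L^1(X)$ for all Radon operators $T:L^1(Y)\to L^1(X)$ and $T':L^1(X)\to L^1(Y)$.
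\end{proposition}

\begin{proof}
Let $x_0=(e_1\,e_2\,e_3)$ and $y_0=e_1e_1^T$. The stabilizer
$$H_1=\{(\mathrm{diag}(h,g),h):\ h\in SO(3),\ g\in SO(n-3)\}$$
of $x_0$ is transitive on $Y_{x_0}$. The group $H_2=SO(n-1)\times SO(2)$ fixing the two vectors $e_1$ is transitive on $X_{y_0}$. Therefore $(RR')^mf(gx_0)$ is the Haar average of $f(gh_1\cdots h_{2m}x_0)$ over $(H_1\times H_2)^m$.

The Lie algebras of $H_1$ and $H_2$ generate that of $G$. Indeed the diagonal $\mathfrak{so}(3)$ and $0\oplus\mathfrak{so}(2)$ generate $\mathfrak{so}(3)\oplus\mathfrak{so}(3)$, and the first summand generates $\mathfrak{so}(n)$ together with $\mathfrak{so}(n-1)$. So $H_1$ and $H_2$ generate $G$, and for some $m$ the product map $(H_1\times H_2)^m\to G$ has an image of positive measure. By Sard's theorem this map is a submersion at some point. Being analytic on a connected manifold, it is a submersion almost everywhere, and it sends Haar measure to an absolutely continuous measure. Thus $(RR')^m$ has a $G$-invariant integrable kernel $\kappa(x,x')\ge0$ with respect to $\sigma$.

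By invariance, the integrals of $\kappa1_{\{\kappa>j\}}$ in $x$ and in $x'$ are constants, which tend to $0$ as $j\to\infty$. So the operators with the bounded kernels $\kappa1_{\{\kappa\le j\}}$ converge to $(RR')^m$ in norm, on $L^1$ and on $L^2$. They are Hilbert--Schmidt, hence $(RR')^m$ is compact on $L^2$. As $RR'$ is self-adjoint, it is compact too, and so are $R$ and $R'$. For a general Radon operator, approximate the entries of $k$ uniformly by finite sums of products $g(x)g'(y)$.

Finally $|(TT')^mf|\le C(RR')^m|f|$, so $(TT')^m$ has a kernel bounded by $C\kappa$. It is therefore a norm limit on $L^1$ of operators with bounded kernels. Such an operator maps $L^1$ into $L^2$ and is compact on $L^2$, so its square is compact on $L^1$. We can take $N=2m$.
\end{proof}

The last ingredient says that a symmetric infinitesimal deformation which preserves all the incidences $x\cdot y=1$ comes from a linear map.

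\begin{proposition}\label{prop:rigid}
Let $\alpha\in L^1(X;\R^d)$ be odd, let $\beta\in L^1(Y;\R^d)$, and assume that $\alpha(x)\cdot y+x\cdot\beta(y)=0$ for $\pi$-almost every $(x,y)$. Then there is a linear map $\Theta:\R^d\to\R^d$ such that $\Pi_x\alpha(x)=\Pi_x\Theta x$ almost everywhere.
\end{proposition}

\begin{proof}
Let $\mathcal S$ be the space of even integrable maps $S$ from $X$ to the complex symmetric $3\times3$ matrices such that the function $(U,Uuu^T)\mapsto u^TS(U)u$ on $Z$ agrees with a linear function of $U$ on almost every fiber $X_y$. It is closed in $L^1$ and invariant under $SO(n)$. It contains $\sym(U^T\alpha(U))$, because $u^TU^T\alpha(U)u=\alpha(U)\cdot Uuu^T$.

Let $\mathcal T$ be the finite-dimensional invariant space of the maps $\sym(U^T\Theta(U))$, where $\Theta:\R^d\to\CC^d$ is linear. It suffices to prove $\mathcal S\subset\mathcal T$ and then to take real parts. By the Peter--Weyl theorem, the finite-dimensional irreducible subspaces of $\mathcal S$ span a dense subspace, and they consist of polynomial maps. So we may assume that $S$ is a polynomial highest weight vector. By continuity the linearity condition then holds on every fiber.

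Let $W$ be the complex $3\times3$ matrix with entries $W_{ab}=U_{2a-1,b}+iU_{2a,b}$. We use the classical description of Stiefel harmonics \cite{Ge,KV}: for $n>6$ and the standard choice of positive roots, every $SO(n)$-highest weight vector of weight $\lambda$ among the polynomial functions on $X$ is a polynomial in the entries of $W$, homogeneous of degree $\lambda_1+\lambda_2+\lambda_3$. Thus $S=S(W)$ is a homogeneous polynomial map, and its degree is even.

\smallskip
{\it A differential equation.} We claim that for $u\in\mathbb S^2$ and $H,H'\in\CC^{3\times3}$,
\begin{equation}\label{eq:pde}
Hu=H'u=0\quad\Longrightarrow\quad u^T(\partial_H\partial_{H'}S)\,u\equiv0 .
\end{equation}
Split $U$ into its first six rows $U'$, which we identify with $W$, and its last $n-6\ge3$ rows $U''$. Split a unit vector $v=(v',v'')$ in the same way, with $v''\ne0$. Every $U'$ with $s_1(U')<1$ and $U'u=v'$ can be completed to some $U\in X$ with $Uu=v$. The elements of $O(n-6)$ fixing $v''$ act on these completions, and the average of $U''$ under this action is
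$$\frac{v''v''^TU''}{|v''|^2}=\frac{v''(u^T-v'^TU')}{|v''|^2},$$
which is affine in $U'$. Since $u^TS(W)u$ is linear in $U$ on the fiber and does not depend on $U''$, it is affine in $U'$ on $\{s_1(U')<1,\ U'u=v'\}$. This proves \eqref{eq:pde} on an open set of matrices $W$, hence everywhere.

\smallskip
{\it The degree is $0$ or $2$.} Take $H_i=\zeta_ic_i^T$ for $1\le i\le4$, with $\zeta_i\in\CC^3$ and $c_i\in\R^3$, any three of the $c_i$ being independent. By \eqref{eq:pde}, the quadratic form $u\mapsto u^T(\partial_{H_1}\cdots\partial_{H_4}S)u$ vanishes at the six vectors $c_i\times c_j$. Each plane $c_i^\perp$ contains three of them, pairwise nonparallel. So the form vanishes on four distinct planes, and is zero. By density and multilinearity, all fourth derivatives of $S$ vanish.

\smallskip
{\it Conclusion.} If $S$ is constant, take $\Theta(U)=US$. Otherwise, with $W_a\in\CC^3$ the rows of $W$,
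$$u^TS(W)u=\sum_{a\le b}W_a^TQ_{ab}(u)W_b ,$$
where the $Q_{ab}$ are matrices of quadratic forms in $u$, symmetric when $a=b$. By \eqref{eq:pde}, each $Q=Q_{ab}$ satisfies $c^TQ(u)c'=0$ for all $c,c'\perp u$, and so do its symmetric and skew-symmetric parts.

If $Q$ is symmetric, the polynomial $c^TQ(u)c$ vanishes on the quadric $c\cdot u=0$, so it is divisible by $c\cdot u$. If $Q$ is skew-symmetric, then $c^TQ(u)c'=(c\times c')\cdot q(u)$ for a quadratic vector field $q$ with $q(u)\cdot u=0$. By exactness of the Koszul complex, $q(u)=u\times\ell(u)$ with $\ell$ linear. In both cases
$$c^TQ(u)c'=(c\cdot u)(\ell(u)\cdot c')+(c'\cdot u)(\ell'(u)\cdot c)$$
with $\ell,\ell'$ linear, the dot being extended bilinearly. Hence $u^TS(W)u=\sum_a(W_a\cdot u)\,b_a(W,u)$ with $b_a$ bilinear. Since $W_a\cdot u$ is a linear form in $Uu$, this equals $(Uu)^T\Theta(U)u$ for a linear map $\Theta$. So $S\in\mathcal T$.
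\end{proof}

\subsection{Proof of Theorem \ref{th:five}}\label{ssect:proof}

Suppose that there are symmetric bodies $L_j\to K$ with $M(L_j)\le M(K)$, none of which is a linear image of $K$. Put $\delta(L)=\|h_L-h_K\|_{L^1(\nu)}$, and recall that $L^1$ convergence of support functions is equivalent to Hausdorff convergence. The infimum of $\delta$ over the invertible linear images of $L_j$ is positive, since otherwise a limit of linear maps would send $L_j$ to $K$. Replacing $L_j$ by such an image, we can therefore assume, in addition, that
\begin{equation}\label{eq:normal}
\delta(L_j)\le2\,\delta(AL_j)\qquad\text{for all }A\in GL(d).
\end{equation}
We drop the index $j$ from $L,\eps,\varphi,\psi,\xi,\eta$; thus $0<\eps\to0$. We shall show that $L$ is, to first order, a nontrivial linear deformation of $K$, in contradiction with \eqref{eq:normal}.

\step{Step 1: The quadratic term is negligible}
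By \eqref{eq:e1} and \eqref{eq:e2}, $\int|\xi|^2t^{-1/2}d\nu\le C\eps$. So $\xi/\sqrt\eps$ is bounded in $L^2(\nu)$, while $\varphi/\sqrt\eps\to0$ in $L^1(\nu)$. By homogeneity the same holds for Lebesgue measure on $\{1<h_K<2\}$, where $\xi=\nabla\varphi$. Hence
\begin{equation}\label{eq:weak}
\xi/\sqrt\eps\rightharpoonup0\ \text{ in }L^2(\nu),\qquad\text{and dually}\qquad\eta/\sqrt\eps\rightharpoonup0\ \text{ in }L^2(\mu).
\end{equation}
In particular $\bar\xi/\sqrt\eps$ and $\bar\eta/\sqrt\eps$ tend weakly to $0$ in $L^2(\sigma)$.

We claim that $\int\xi\cdot\eta\,dP=o(\eps)$. By the Cauchy--Schwarz inequality, the region where $t(w)<\tau$ or $t(z)<\tau$ contributes at most $C\tau^{1/4}\eps$. The remaining pairs $(w,z)$ form a compact set, on which $\rho\rho'$ is continuous. We approximate it there, within $\tau$, by a finite sum of continuous products $g(w)g'(z)$. This costs at most $C\tau\eps$, because the marginals of $d\nu_x\,d\mu_y\,d\pi$ in $w$ and $z$ are $\nu$ and $\mu$. Each product contributes $\int_Xf\cdot Rf'\,d\sigma$, where
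$$f(x)=\int_{\{t\ge\tau\}}g\,\xi\,d\nu_x,\qquad f'(y)=\int_{\{t\ge\tau\}}g'\eta\,d\mu_y .$$
By \eqref{eq:weak} and the compactness of $R$, this is $o(\eps)$. As $\tau$ is arbitrary, the claim follows. Lemma \ref{lem:basic} and $M(L)\le M(K)$ now give
$$D(L)=o(\eps).$$

\step{Step 2: The normal displacements converge}
The integrand of $D(L)$ is nonnegative, and $\rho\rho'$ is bounded below where $t(w)\ge\tau$ and $t(z)\ge1/4$. Averaging in $z$, we obtain for each $\tau>0$, with $x=x(w)$,
\begin{equation}\label{eq:small}
\int_{\{t\ge\tau\}}\int\big|\xi(w)\cdot y+x\cdot\bar\eta(y)+\xi(w)\cdot\bar\eta(y)\big|\,d\sigma_x(y)\,d\nu(w)=o(\eps).
\end{equation}
Put $\alpha_j(x)=\Pi_x\bar\xi(x)/\eps$ and $\beta_j(y)=\Pi_y\bar\eta(y)/\eps$. These functions are bounded in $L^1$ by \eqref{eq:e1}, and they are odd because $L$ is symmetric. On $Z$ we have $\bar\xi(x)\cdot y=\eps\,\alpha_j(x)\cdot y$ and $x\cdot\bar\eta(y)=\eps\,x\cdot\beta_j(y)$. Define the Radon operator
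$$Tf(x)=-\int(x\cdot f(y))\,\Gamma_x^{-1}y\,d\sigma_x(y),$$
and let $T'$ be the dual one.

We insert \eqref{eq:small} into \eqref{eq:repro}, with $a=\xi(w)$. The term $\xi(w)\cdot\bar\eta(y)$ produces the matrix $\int\Gamma_x^{-1}y\otimes\bar\eta(y)\,d\sigma_x(y)$ applied to $\xi(w)$. By Proposition \ref{prop:compact} this matrix is $o(\sqrt\eps)$ in $L^2(X)$, so the term is $o(\eps)$ in $L^1(\nu)$. Therefore
\begin{equation}\label{eq:T}
\int_{\{t\ge\tau\}}\Big|\frac{\Pi_{x(w)}\xi(w)}\eps-T\beta_j(x(w))\Big|\,d\nu\longrightarrow0 .
\end{equation}
Taking $\tau=1/4$ and averaging, we find $\alpha_j=T\beta_j+o(1)$ in $L^1$. Dually $\beta_j=T'\alpha_j+o(1)$. Hence $\alpha_j=(TT')^N\alpha_j+o(1)$. By Proposition \ref{prop:compact}, along a subsequence,
$$\alpha_j\to\alpha=T\beta,\qquad\beta_j\to\beta=T'\alpha\qquad\text{in }L^1 .$$
Now $\varphi(w)=\Pi_{x(w)}\xi(w)\cdot w$, and $\int_{\{t<\tau\}}|\varphi|\,d\nu\le C\tau^{3/2}\eps$ by \eqref{eq:e1}. So \eqref{eq:T} and its dual yield
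\begin{equation}\label{eq:limit}
\varphi/\eps\to\alpha(x(w))\cdot w\ \text{ in }L^1(\nu),\qquad\psi/\eps\to\beta(y(z))\cdot z\ \text{ in }L^1(\mu).
\end{equation}

\step{Step 3: The limit is not zero}
Suppose that the first limit in \eqref{eq:limit} vanishes. The support of $\nu_x$ spans the range of $\Pi_x$, so $\alpha=0$, and then $\beta=T'\alpha=0$. For every $\tau>0$, \eqref{eq:e1} gives
$$\int|\varphi|\,t^{-1}d\nu\le\tau^{-1}\|\varphi\|_{L^1(\nu)}+C\tau^{1/2}\eps ,$$
so this integral is $o(\eps)$. By \eqref{eq:e2}, $\|\bar\xi\|_{L^2}^2\le C\|\xi\|_{L^2(\nu)}^2=o(\eps)$. Since also $\alpha_j\to0$, \eqref{eq:e3} shows that $\int_X\dist(x,L)\,d\sigma=o(\eps)$. Adding the dual estimate gives $\eps=o(\eps)$, which is absurd. Thus $\delta(L)/\eps$ has a positive limit.

\step{Step 4: The limit is a linear deformation}
Averaging \eqref{eq:small} in $w$, we get
$$\alpha_j(x)\cdot y+x\cdot\beta_j(y)+\bar\xi(x)\cdot\bar\eta(y)/\eps\longrightarrow0\qquad\text{in }L^1(\pi).$$
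By \eqref{eq:weak} and Proposition \ref{prop:compact}, the integral of the last term against any continuous function on $Z$ tends to $0$. So $\alpha(x)\cdot y+x\cdot\beta(y)=0$ almost everywhere. Proposition \ref{prop:rigid} and \eqref{eq:limit} provide a linear map $\Theta$ such that $\varphi/\eps\to\Theta x(w)\cdot w$ in $L^1(\nu)$.

Let $L'=(I-\eps\Theta)L$. By the mean value theorem for convex functions,
$$\frac{h_{L'}(w)-h_L(w)}\eps=\frac{h_L(w-\eps\Theta^Tw)-h_L(w)}\eps=-\Theta p\cdot w ,$$
where $p$ is a subgradient of $h_L$ at a point within distance $C\eps$ of $w$. These subgradients are bounded, and they tend to $x(w)$ whenever $t(w)>0$. By dominated convergence, $\delta(L')=o(\eps)$. In view of Step 3 this contradicts \eqref{eq:normal}. The strict local minimality of $K$, and of $K^*=K^\circ$, is proved.

\step{Step 5: Faces, curvatures and volume}
A proper face of $K^\circ$ lies in a hyperplane $\{w:z\cdot w=1\}$ with $z\in\partial K$. Since $z$ is a convex combination of points of $X$, the face is contained, for some $U\in X$, in
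$$\{w\in K^\circ:\ U\cdot w=1\}=\{US:\ S\ge0,\ \tr S=1\}.$$
This set has dimension $5$, which gives (i).

On $\{t>0\}$ the hypersurface $\partial K^\circ$ is analytic, with Gauss map $w\mapsto x(w)/\sqrt3$. By equivariance this map is a submersion onto $X/\sqrt3$. Its rank is therefore $\dim X=d-6$, which gives (ii).

For (iii), let $B=\sqrt3\,B^d$. Then $K\subset B$ and $B^\circ\subset K^\circ$, so $M(K)/M(B^d)\ge|K|/|B|$. The image of Lebesgue measure under $a\mapsto Q=a^Ta$ is a multiple of $(\det Q)^{(n-4)/2}\,dQ$ on the cone of positive $3\times3$ matrices. Hence
$$\frac{|K|}{|B|}=\int_{0\le Q\le I}(\det Q)^{\frac{n-4}2}dQ\ \Big/\int_{Q\ge0,\ \tr Q\le3}(\det Q)^{\frac{n-4}2}dQ .$$
In what follows the constants are absolute. Restricting to $(1-\frac1n)I\le Q\le I$ shows that the numerator is at least $cn^{-6}$. In the denominator, put $s=3-\tr Q\ge0$ and let $Q_0$ be the traceless part of $Q$, which ranges in a space of dimension $5$. The inequality $\log\lambda\le\lambda-1-c(\lambda-1)^2$ on $(0,3]$ gives $\det Q\le e^{-s-c|Q_0|^2}$. So the denominator is at most $Cn^{-1-5/2}$, and $|K|/|B|\ge cn^{-5/2}$. This completes the proof of Theorem \ref{th:five}.\qed

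\begin{remark}
Lemma \ref{lem:basic} also holds for $K=B^d$, with $w=x=y=z$. In that case $R$ is the identity, which is not compact, and the quadratic term is close to $-\int|\nabla\varphi|^2$ for small smooth perturbations. This is the kind of negative $H^1$ term on which the concavity argument of \cite{HHL} rests. For the matrix balls, averaging over the faces makes it negligible, although all but five of the principal curvatures of $K^*$ are positive.
\end{remark}

\end{document}
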